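# Distributed Denoising with an Unknown Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how a multi-agent network can remove Gaussian noise, of known variance, from signals in $\mathbb R^M$ that are sparse in an unknown dictionary of $K$ atoms. We develop a hierarchy of convex distributed algorithms, indexed by $h\ge2$, that learn a polynomial of degree $2h$ in place of a dictionary. They need $O(M)^h$ signals with independent noise, up to logarithms, and no assumption on the signals themselves. Their error is bounded by the *globally* optimal value of elastic-net Dictionary Learning (DL) on the clean data, plus an explicit remainder. For codes with about $k$ active coefficients, the price of not knowing the dictionary is a factor $O(\sqrt h\,(K/k)^{1/(2h)})$. We then prove a matching lower bound for schemes that see the data through approximate averages (statistical queries). Suppose that the dictionary obeys a frame bound, that $K/k$ is a small power of $M$, and that polynomially many averages are available with accuracy $M^{-\beta}$, where $|\beta-h|<1/2$. Then the best possible factor is $(K/k)^{1/(2h)}$, up to a logarithm.

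## I. Introduction

Dictionary learning seeks a family of atoms in which given data have sparse representations, and denoising is one of its main uses [3]. For data $S\in\mathbb R^{M\times N}$, the elastic-net formulation is

$$
V_{K,\lambda,\mu}(S)\triangleq\min_{D\in\mathcal D_K,\;X}\ \frac1N\Big[\tfrac12\|S-DX\|_F^2+\lambda\|X\|_{1,1}+\mu\|X\|_F^2\Big],\tag{P1}
$$

where $\lambda,\mu>0$ and $\mathcal D_K$ is the set of $M\times K$ matrices whose columns have norm at most one.

Daneshmand, Scutari and Facchinei [1] showed how to reach stationary solutions of (P1) when the columns of $S$ are spread over a time-varying digraph, and tested their method on image denoising. Rates and more general networks were treated in [2]. Stationarity, however, does not control the quality of the output: the pair $(0,0)$ is stationary for every $S$. This leaves open the question behind those experiments. *Can the network denoise as well as if it knew the best dictionary, and at what cost?*

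The centralized literature does not settle this question. Recovery results [4]–[6] need a random model for the codes. Statistical analyses such as [7] rely on global solutions of nonconvex problems. The convexification in [8] has no denoising guarantee, and [9] concerns the fit to the observed data. The closest work is by Hazan and Ma [10], who introduced sum-of-squares relaxations to compete with a dictionary without finding it. With $M^{O(p)}$ samples, they compress the data with an overhead $K^{1/p}$ in code length, and with an error within a constant factor of the optimum plus a tolerance. Their result does not show whether an overhead of this kind is necessary.

Our contribution is to answer the question from both sides.

1. We give a distributed algorithm whose denoising error is bounded by the global optimum of (P1) on the *clean* data, with leading constant one in conditional mean (Theorem 1). For $h\approx\ln K$, which requires quasi-polynomial resources, the bound holds with $\lambda\approx\sqrt{2\ln K}$, the threshold used when the dictionary is known.
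2. We show that the trade-off achieved by this hierarchy is optimal among schemes based on approximate averages (Theorems 2 and 3). For dictionaries obeying a frame bound and $K/k$ a small power of $M$, the optimal exponent is a step function of the accuracy, which we determine away from its jumps (Corollary 2).

To the best of our knowledge, these are the first matching bounds for denoising with a general unknown dictionary.

Several ingredients are borrowed. The polynomial $\sum_j\langle d_j,r\rangle^{2h}$ is used in [5], and sum-of-squares certificates for Gaussian moments go back to [11]. Asking that residuals resemble noise is a classical principle [13], and we obtain leading constant one by the strong convexity argument of [12]. The lower bound builds on moment matching [14], cubature from codes [15], a tensor power argument as in [16], and spherical harmonics as in [17].

Sec. II sets up the problem. Sec. III presents the algorithm and its guarantee, Sec. IV treats optimality, and Sec. V concludes. The proofs are in the Appendix.

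## II. Problem Description

There are $I$ agents. Agent $i$ holds the columns $s_n$, $n\in\mathcal S_i$, of

$$S=Y+Z,$$

where the sets $\mathcal S_i$ partition $\{1,\dots,N\}$ and $M\ge2$. The clean matrix $Y$ is deterministic and arbitrary. Each agent estimates its own columns of $Y$, and the error of the resulting matrix $\widehat Y$ is

$$\mathrm{err}\triangleq\frac1{2N}\|\widehat Y-Y\|_F^2 .$$

The noise variance is normalized to one, so that $\widehat Y=S$ has expected error $M/2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm of a matrix, and $C$ for absolute constants.

**Network Topology.** We adopt the network model of [1]. In slot $\nu$ the agents communicate over a digraph $\mathcal G^\nu$, using weights $W^\nu=(w^\nu_{ij})$.

**Assumption A (connectivity).** *For some integer $B\ge1$ and every $l\ge0$, the union of $\mathcal G^{lB},\dots,\mathcal G^{(l+1)B-1}$ is strongly connected.*

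**Assumption B (weights).** *Each $W^\nu$ is doubly stochastic. For some $\vartheta\in(0,1)$, $w_{ij}^\nu\ge\vartheta$ if $j=i$ or $j$ sends to $i$ in slot $\nu$, and $w_{ij}^\nu=0$ otherwise.*

**Assumption C (noise).** *The matrix $Z$ is centered Gaussian, and each column $z_n$ has law $N(0,\mathrm{Id})$. The columns can be partitioned into groups of size at least $N_0$, with independence inside each group.*

Independent noise corresponds to $N_0=N$. Assumption C also covers the overlapping image patches used in [1]: one groups the patches by their position modulo the patch width.

## III. Algorithmic Design

Let $g(x)\triangleq\lambda\|x\|_1+\mu|x|^2$, and let $d_j$ be the columns of $D$. By duality,

$$
\min_x\ \tfrac12|s-Dx|^2+g(x)=\max_r\ \langle s,r\rangle-\tfrac12|r|^2-\sum_{j=1}^K\frac{(|\langle d_j,r\rangle|-\lambda)_+^2}{4\mu}.
$$

The dictionary therefore matters only through a penalty on the residual $r$, and the right side is a convex function of that penalty. Since $\mu>0$, the penalty is dominated by a multiple of $\sum_j\langle d_j,r\rangle^{2h}$. This suggests optimizing over *all* sums of squares of degree $2h$, and charging each for its mean under the noise.

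Fix $h\ge2$ and a radius $\rho\ge\sqrt M$. Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^M$, and set

$$v(r)\triangleq(H_\alpha(r))_{|\alpha|\le h}\in\mathbb R^L,\qquad L\triangleq\binom{M+h}{h},\qquad\Lambda\triangleq5\rho^{2h}.$$

Note that $L\le\Lambda$ and $2\sqrt L\le\Lambda$. The shared variable is an $L\times L$ matrix $Q\succeq0$. It represents the polynomial $v(r)^TQv(r)$, whose Gaussian mean is $\operatorname{tr}Q$.

The private variables are moment matrices [18]. Let $\mathcal M$ be the set of matrices $A=\mathcal L(vv^T)$, where $\mathcal L$ is a linear functional on polynomials of degree at most $2h$ such that

$$\mathcal L(1)=1,\qquad A\succeq0,\qquad\operatorname{tr}A\le\Lambda .$$

This set is compact and convex. The vector $m(A)\triangleq\mathcal L(r)\in\mathbb R^M$ is part of the first row of $A$.

**Step 1: Local Optimization.** Sparse coding of a signal $s$ is replaced by the convex problem

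$$\ell(Q;s)\triangleq\max_{A\in\mathcal M}\ \langle s,m(A)\rangle-\tfrac12|m(A)|^2-\langle Q,A\rangle .\tag{1}$$

Let $A(Q;s)$ be the maximizer of least Frobenius norm. The denoised signal is

$$\Phi_Q(s)\triangleq s-m(A(Q;s)).$$

The function $\ell(\cdot\,;s)$ is convex, with subgradient $-A(Q;s)$. The network problem reads

$$\min_{Q\succeq0}\ \frac1I\sum_{i=1}^IF_i(Q),\qquad F_i(Q)\triangleq\frac IN\sum_{n\in\mathcal S_i}\ell(Q;s_n)+2\operatorname{tr}Q.\tag{P2}$$

Agent $i$ keeps a copy $Q_i^\nu$. With $P_+$ the projection onto the positive semidefinite cone, it computes

$$G_i^\nu=2\,\mathrm{Id}-\frac IN\sum_{n\in\mathcal S_i}A(Q_i^\nu;s_n),\qquad U_i^\nu=P_+\big(Q_i^\nu-\gamma G_i^\nu\big).\tag{2}$$

**Step 2: Consensus.** As in distributed projected subgradient methods [19], the copies are then mixed:

$$Q_i^{\nu+1}=\sum_jw_{ij}^\nu U_j^\nu.\tag{3}$$

> **Algorithm 1: Distributed denoising at level $h$**
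>
> **Initialize:** $Q_i^0=0$ for all $i$.
>
> **S1.** For $\nu=0,\dots,T-1$, each agent performs (2) and (3).
>
> **S2.** Agent $i$ sets $\widehat Q_i=\frac1T\sum_{\nu<T}Q_i^\nu$ and outputs $\widehat y_n=\Phi_{\widehat Q_i}(s_n)$ for $n\in\mathcal S_i$.

### A. Performance of Algorithm 1

The algorithm does not use $K$, $\lambda$ or $\mu$. These parameters enter only its guarantee, through (P1) and the remainder

$$t\triangleq\frac{K\,(2h-1)!!}{16h^2\mu\,\lambda^{2h-2}}.\tag{4}$$

**Theorem 1.** *Let Assumptions A–C hold, let $\delta,\varepsilon\in(0,1)$, and take $\rho=\sqrt M+\sqrt{2\ln(2N/\delta)}$. Suppose that*

$$N_0\ge3\Lambda\ln\frac{2NL}\delta,\qquad0<\gamma\le\frac{\varepsilon\vartheta}{64BI^4\Lambda^2},\qquad T\ge\frac{M^2}{\gamma\varepsilon}.$$

*There is an event $\Omega$, determined by $Z$ and of probability at least $1-\delta$, such that for every $Y$ and every $(K,\lambda,\mu)$ with $t\le M$:*

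*(i) $\mathbb E[\mathrm{err}\mid\Omega]\le V_{K,\lambda,\mu}(Y)+2t+\varepsilon$;*

*(ii) on $\Omega$, $\ \mathrm{err}\le2V_{K,\lambda,\mu}(Y)+4t+\varepsilon$.*

The condition $t\le M$ only excludes bounds that are worse than not denoising at all.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(a) If $K\le e^h$ and $\mu\ge1/(hM)$, then*

$$\mathbb E[\mathrm{err}\mid\Omega]\le V_{K,\sqrt{2h},\mu}(Y)+\frac1{2\mu h}+\varepsilon .$$

*(b) Let $Y=DX$ with $D\in\mathcal D_K$, $\|X\|_{1,1}\le Nka$ and $\|X\|_F^2\le Nka^2$, where $0<k\le K$ and $a>0$. Put $\lambda_h\triangleq\sqrt h\,(K/k)^{1/(2h)}$. If $\lambda_hka\le M$, then*

$$\mathbb E[\mathrm{err}\mid\Omega]\le\Big(1+\frac3{4h}\Big)\lambda_hka+\varepsilon .$$

### B. Discussion

**Comparison with a known dictionary:** For $h=\lceil\ln K\rceil$, the value $\sqrt{2h}$ in part (a) is the universal threshold of [20], up to rounding. The conditions in part (b) hold when each code has $k$ nonzero entries of size at most $a$. For $h\approx\ln(K/k)$, that part gives the rate $ka\sqrt{\ln(K/k)}$. This is the usual form of guarantee for $\ell_1$ denoising with a *known* dictionary and no coherence condition; cf. [21].

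**Cost:** If $\ln(2N/\delta)\le M/2$, then $\Lambda\le5(4M)^h$. For fixed $h$, the required number of signals, the number of rounds, and the sizes of the messages and subproblems are then polynomial in $M$, $I$, $B$, $1/\vartheta$ and $1/\varepsilon$. For $h\approx\ln K$ they are quasi-polynomial. As in [1], the convex subproblems are assumed to be solved exactly. The constants are large, and we make no claim of practical efficiency.

**Output:** Algorithm 1 returns a denoiser and not a dictionary. It competes with the global optimum of (P1) without computing it.

## IV. Optimality among Averaging Schemes

Consensus and gradient tracking supply the agents with approximate averages of functions of the data. We now ask what *any* scheme can achieve from such averages, using the statistical query model [22].

**Setting.** Let $s=y+z$, where $y$ has law $\pi$ and $z\sim N(0,\mathrm{Id})$ is independent of $y$. For $\tau\in(0,1]$, a *$(q,\tau)$-scheme* adaptively chooses at most $q$ measurable functions $f:\mathbb R^M\to[-1,1]$. For each one it receives a number within $\tau$ of $\mathbb Ef(s)$. It then outputs a measurable map $\Phi$, whose risk is $\frac12\mathbb E|\Phi(s)-y|^2$. The scheme may be randomized, and its computation is unrestricted.

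Let $\Pi(K,k,a)$ be the set of laws of $y=Dx$, with $D$ fixed and $x$ random, such that

$$D\in\mathcal D_K,\qquad\|D\|_2^2\le K/k,\qquad\mathbb E\|x\|_1\le ka,\qquad\mathbb E|x|^2\le ka^2 .$$

When $k\le M$, every tight frame in $\mathcal D_K$ satisfies the bound on $\|D\|_2$. Let $\mathcal R(K,k,a;q,\tau)$ be the infimum, over $(q,\tau)$-schemes, of the worst expected risk over $\pi\in\Pi(K,k,a)$ and over admissible answers.

**Theorem 2.** *Let $h\ge2$, $h\ln(9M)\le M$ and $0<k\le K$. If $\tau\le\sqrt k\,(9M)^{-h}$ and $q\ge C(9M)^{4h+2}$, then*

$$\mathcal R(K,k,a;q,\tau)\le C(\lambda_hka+1).$$

*If $\tau\le(9M)^{-h}$, this holds even without the bound on $\|D\|_2$.*

**Theorem 3.** *Let $h\ge2$, let $b\ge2$ be a power of two, and let $u$ be an even integer with $8(b+h\ln M)\le u\le M^{1/7}$. For a suitable absolute constant $C_0\ge1$, set*

$$k=\Big\lfloor\frac M{b+1}\Big\rfloor,\qquad K=3kb^h,\qquad a=C_0\sqrt{bh}\,(h+\ln b).$$

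*If $q\le e^u$ and $\tau\ge u^{19h}M^{-h-1/2}$, then $\mathcal R(K,k,a;q,\tau)\ge M/5$.*

For fixed $h$, the signals in Theorem 3 can be denoised with risk $M/\sqrt b$, up to logarithms, when the dictionary is known. Without it, the schemes considered gain at most a constant factor over returning the noisy data.

To compare the two theorems, define the *overhead*

$$\Xi(\kappa;q,\tau)\triangleq\sup\Big\{\frac{\mathcal R(K,k,a;q,\tau)}{ka}\ :\ K\ge M,\ \ 1\le\frac Kk\le\kappa,\ \ a\ge1\Big\}.$$

**Corollary 2.** *Let $\kappa=M^\zeta$ with $\zeta\in(0,1]$ fixed, and let $M$ be sufficiently large.*

*(a) Fix an integer $h\ge2$ and $\beta$ with $|\beta-h|<\frac12-19\zeta$. If $M^{4h+3}\le q\le\exp(M^{\zeta/h})$, then, for constants $c_h,C_h>0$,*

$$c_h\frac{\kappa^{1/(2h)}}{\ln M}\le\Xi(\kappa;q,M^{-\beta})\le C_h\,\kappa^{1/(2h)}.$$

*(b) Fix $c\ge1$. The bound $\Xi\le(\ln M)^c$ is attained with $q$ and $1/\tau$ at most $M^{O(\ln M/\ln\ln M)}$. If $q\le\exp(M^{1/40})$, it requires $1/\tau\ge M^{c'\ln M/\ln\ln M}$, where $c'=c'(c,\zeta)>0$.*

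Thus, as $\zeta\to0$, the optimal exponent changes exactly at the half-integer values of $\beta$, and each level of the hierarchy is optimal on one step.

**Scope of the lower bound:** Theorem 3 needs no complexity assumption, but it does not cover protocols that exchange raw samples. Nor should $\tau^{-2}$ be read as a sample size: level $h$ uses about $M^h$ samples in Theorem 1, whereas $\tau^{-2}\approx M^{2h-1}$. A similar gap is known for tensor PCA [23].

## V. Conclusions

The paper studied distributed denoising with an unknown dictionary. Given enough data, a convex algorithm over time-varying digraphs has error bounded by the global optimum of elastic-net DL on the clean signals, plus an explicit remainder. Among averaging schemes, the resulting trade-off is optimal in the regimes of Corollary 2. It remains open whether these guarantees can be attained by a tractable method that returns a dictionary, and whether the lower bound extends to all efficient algorithms under a standard hardness assumption.

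## Appendix

### A. Proofs of Theorem 1 and Corollary 1

Write $A_r\triangleq v(r)v(r)^T$.

**Lemma 1.** *If $|r|\le\rho$, then $A_r\in\mathcal M$ and $m(A_r)=r$.*

*Proof.* Let $\mathcal L$ be evaluation at $r$. Only the trace bound needs proof. Mehler's formula with $\theta=\rho^{-2}\le1/M$ gives

$$\theta^h|v(r)|^2\le\sum_\alpha\theta^{|\alpha|}H_\alpha(r)^2=(1-\theta^2)^{-M/2}e^{\theta|r|^2/(1+\theta)}\le e^{1/2}\cdot e<5.\qquad\blacksquare$$

The next lemma shows that $\ell$ certifies the denoising error of *every* $Q$.

**Lemma 2.** *For all $Q$, $s$ and $|r|\le\rho$,*

$$\tfrac12|s-\Phi_Q(s)-r|^2\le\ell(Q;s)+\langle Q,A_r\rangle-\langle s,r\rangle+\tfrac12|r|^2 .$$

*Proof.* The objective $J$ of (1) is a linear function minus $\frac12|m(A)|^2$. First-order optimality of $A^*=A(Q;s)$ gives $J(A)\le J(A^*)-\frac12|m(A)-m(A^*)|^2$ for all $A\in\mathcal M$. Take $A=A_r$. ∎

**Lemma 3.** *Let $D\in\mathcal D_K$ and $c=\lambda^{2-2h}/(16h^2\mu)$. Define $p_j$ by $\langle d_j,r\rangle^h=p_j^Tv(r)$, and put $Q_D=c\sum_jp_jp_j^T$. Then $\|Q_D\|_F\le\operatorname{tr}Q_D\le t$, and for all $x$, $s$ and $A\in\mathcal M$,*

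$$\langle Dx,m(A)\rangle\le g(x)+\langle Q_D,A\rangle,\tag{5}$$

$$\ell(Q_D;s)\le\tfrac12|s-Dx|^2+g(x).\tag{6}$$

*Proof.* Orthonormality gives $|p_j|^2=(2h-1)!!\,|d_j|^{2h}$, which proves the trace bound.

The ratio $(\theta-\lambda)^2/\theta^{2h}$ is maximized over $\theta\ge\lambda$ at $\theta=\lambda h/(h-1)$. Its value there is $\lambda^{2-2h}h^{-2}(1-1/h)^{2h-2}\le\lambda^{2-2h}/(4h^2)$. Hence, for all real $\theta$,

$$x_j\theta-\lambda|x_j|-\mu x_j^2\le\frac{(|\theta|-\lambda)_+^2}{4\mu}\le c\,\theta^{2h}.$$

The univariate polynomial $c\theta^{2h}-x_j\theta+\lambda|x_j|+\mu x_j^2$ is thus nonnegative, so it is a sum of squares of polynomials of degree at most $h$. Substitute $\theta=\langle d_j,r\rangle$ and apply $\mathcal L$, which is nonnegative on such squares. Summing over $j$ proves (5).

By (5), the objective of (1) at $Q_D$ is at most $\langle s-Dx,m(A)\rangle-\frac12|m(A)|^2+g(x)$. This implies (6). ∎

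**Lemma 4.** *Let $\Omega$ be the event that $\max_n|z_n|\le\rho$ and $\frac1N\sum_nA_{z_n}\preceq2\,\mathrm{Id}$. Under the assumptions of Theorem 1, $\mathbb P(\Omega)\ge1-\delta$ and $\mathbb E[Z\mid\Omega]=0$.*

*Proof.* By Gaussian concentration, the first condition fails with probability at most $\delta/2$.

In a group of size $N'\ge N_0$, the matrices $A_{z_n}\mathbf 1\{|z_n|\le\rho\}$ are independent and positive semidefinite. They have norm at most $\Lambda$ and mean at most $\mathrm{Id}$. By the matrix Chernoff inequality [24], their sum is at most $2N'\mathrm{Id}$, except with probability $L(e/4)^{N'/\Lambda}\le\delta/(2N)$. A union bound over the groups proves the first claim.

Finally, $v(-r)$ is obtained from $v(r)$ by fixed sign changes. So $\Omega$ is invariant under $Z\mapsto-Z$, which proves the second claim. ∎

**Proof of Theorem 1.** *Step 1: descent.* We have $\|G_i^\nu\|_F\le2\sqrt L+I\Lambda\le\Gamma\triangleq2I\Lambda$. The projection is nonexpansive and $W^\nu$ is doubly stochastic. Hence, for $Q\succeq0$,

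$$\sum_i\|Q_i^{\nu+1}-Q\|_F^2\le\sum_i\Big[\|Q_i^\nu-Q\|_F^2-2\gamma\big(F_i(Q_i^\nu)-F_i(Q)\big)+\gamma^2\Gamma^2\Big].$$

Summing over $\nu$ and using convexity gives

$$\frac1I\sum_iF_i(\widehat Q_i)\le\frac1I\sum_iF_i(Q)+\frac{\|Q\|_F^2}{2\gamma T}+\frac{\gamma\Gamma^2}2.\tag{7}$$

*Step 2: consensus.* Under Assumptions A and B, it is shown in [25] that

$$\Big|[W^\nu\cdots W^l]_{ij}-\frac1I\Big|\le\Big(1-\frac\vartheta{4I^2}\Big)^{(\nu-l)/B-2}.$$

The sum of these bounds over $j$ and $l\le\nu$ is at most $\chi\triangleq8BI^3/\vartheta$. Moreover,

$$Q_i^{\nu+1}=\sum_{l\le\nu}\sum_j[W^\nu\cdots W^l]_{ij}(U_j^l-Q_j^l),\qquad\|U_j^l-Q_j^l\|_F\le\gamma\Gamma .$$

Therefore $\|\widehat Q_i-\overline Q\|_F\le\gamma\Gamma\chi$, where $\overline Q=\frac1I\sum_i\widehat Q_i\succeq0$. On $\Omega$, it follows that

$$\frac1N\sum_i\sum_{n\in\mathcal S_i}\langle\widehat Q_i,A_{z_n}\rangle\le2\operatorname{tr}\overline Q+\gamma\Gamma\chi\Lambda.\tag{8}$$

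*Step 3: error.* Apply Lemma 2 with $r=z_n$, average over $n$, and use (8). On $\Omega$,

$$\mathrm{err}\le\frac1I\sum_iF_i(\widehat Q_i)+\gamma\Gamma\chi\Lambda-\frac1N\Big(\langle Y,Z\rangle+\tfrac12\|Z\|_F^2\Big).$$

Let $(D,X)$ attain $V_{K,\lambda,\mu}(Y)$. This pair is deterministic. Insert (7) with $Q=Q_D$, and then (6). The choice of $\gamma$ and $T$ ensures

$$\frac{t^2}{2\gamma T}\le\frac\varepsilon2,\qquad\gamma\Big(\frac{\Gamma^2}2+\Gamma\chi\Lambda\Big)\le4\gamma I\chi\Lambda^2\le\frac\varepsilon2 .$$

Expanding $\frac12\|Y+Z-DX\|_F^2$, we obtain

$$\mathrm{err}\le V_{K,\lambda,\mu}(Y)+2t+\varepsilon-\frac1N\langle Z,DX\rangle\qquad\text{on }\Omega .$$

Lemma 4 now gives (i). For (ii), apply (5) to $-x_n$ and $A_{z_n}$, where $x_n$ are the columns of $X$. On $\Omega$ this yields

$$-\frac1N\langle Z,DX\rangle\le\frac1N\sum_ng(x_n)+2t\le V_{K,\lambda,\mu}(Y)+2t.\qquad\blacksquare$$

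**Proof of Corollary 1.** For (a), the bound $(2h-1)!!\le\sqrt2\,(2h/e)^h$ gives $t\le\sqrt2/(8\mu h)\le M$.

For (b), take $\lambda=\lambda_h$ and $\mu=\lambda_h/(4ha)$. Since $(2h-1)!!\le h^h$,

$$t\le\frac{\lambda_hka}{4h},\qquad\lambda ka+\mu ka^2=\Big(1+\frac1{4h}\Big)\lambda_hka.\tag{9}$$

Both parts follow from Theorem 1(i). ∎

### B. Proof of Theorem 2

If $\lambda_hka>M$, the identity map suffices. Otherwise choose $\lambda,\mu$ as in (9), so that $t\le M$. Take $\rho=3\sqrt M$, so that $\Lambda=5(9M)^h$, and let

$$F(Q)=\mathbb E\,\ell(Q;s)+2\operatorname{tr}Q .$$

*Step 1: $F$ controls the risk.* Put $\tilde z=z\mathbf 1\{|z|\le\rho\}$. Since $\mathbb P(|z|>\rho)\le e^{-2M}\le1/\Lambda$, we have $\mathbb EA_{\tilde z}\preceq2\,\mathrm{Id}$. By Cauchy–Schwarz, $\mathbb E|z-\tilde z|^2\le(M+1)e^{-M}\le1$. For $Q\succeq0$, Lemma 2 with $r=\tilde z$ gives

$$\tfrac12\mathbb E|s-\Phi_Q(s)-\tilde z|^2\le F(Q)-\tfrac12\mathbb E|\tilde z|^2\le F(Q)-\tfrac{M-1}2 .$$

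Since $\Phi_Q(s)-y=z-(s-\Phi_Q(s))$, it follows that

$$\tfrac12\mathbb E|\Phi_Q(s)-y|^2\le2\big(F(Q)-M/2\big)+2.\tag{10}$$

By (6) and (9), $F(Q_D)-M/2\le2\lambda_hka$.

*Step 2: minimizing $F$ from averages.* We use the following result of [26]. The mean of a random vector in the Euclidean unit ball of $\mathbb R^d$ can be estimated within distance $C_1\tau$ from $2d$ queries of tolerance $\tau$, where $C_1$ is absolute.

Thus $2L^2$ queries give $\mathbb EA(Q;s)$ with Frobenius error at most $\eta\triangleq C_1\Lambda\tau$. Symmetrize the estimate and reset its $(0,0)$ entry to the known value $1$. The error $E$ then satisfies $|\langle E,Q'\rangle|\le\eta\|Q'\|_\circ$ for all $Q'$, where $\|Q'\|_\circ^2\triangleq\|Q'\|_F^2-(Q'_{00})^2$.

Run the projected subgradient method on $F+\eta\|\cdot\|_\circ$ from $Q^0=0$, using these estimates. The estimated subgradients $\widetilde G^\nu$ have norm at most $C\Lambda$ and satisfy

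$$\langle\widetilde G^\nu,Q^\nu-Q_D\rangle\ge F(Q^\nu)-F(Q_D)-2\eta\|Q_D\|_\circ .$$

Take the step-size $(C\Lambda)^{-2}$ and $\lceil(C\Lambda M)^2\rceil$ steps. As in (7), the average iterate obeys

$$F(\widehat Q)\le F(Q_D)+2\eta\|Q_D\|_\circ+1.\tag{11}$$

The total number of queries is at most $C(9M)^{4h+2}$.

*Step 3: the size of $\|Q_D\|_\circ$.* Write $\theta^h=\sum_n\beta_nH_n(\theta)$. Then $\sum_n\beta_n^2=(2h-1)!!\triangleq\sigma_h$, and $\beta_n=0$ unless $n\equiv h\pmod2$. We have

$$\langle p_j,p_l\rangle=\sum_{n\le h}\beta_n^2\langle d_j,d_l\rangle^n(|d_j||d_l|)^{h-n},$$

and the term $n=0$ is $p_{j0}p_{l0}$. For odd $h$, that term vanishes and the sum has modulus at most $\sigma_h|\langle d_j,d_l\rangle|$. For even $h$, that term is at most $\sigma_h$ and the others total at most $\sigma_h\langle d_j,d_l\rangle^2$. In both cases,

$$\|Q_D\|_\circ^2=c^2\sum_{j,l}\big(\langle p_j,p_l\rangle^2-p_{j0}^2p_{l0}^2\big)\le3c^2\sigma_h^2\|D^TD\|_F^2\le\frac{3t^2\|D\|_2^2}K .$$

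The ratio $\|D\|_2^2/K$ is at most $1/k$ on $\Pi(K,k,a)$, and at most $1$ in general. Under either condition on $\tau$, we get $\eta\|Q_D\|_\circ\le Ct$. The theorem follows from (9)–(11). ∎

### C. Proof of Theorem 3

We first construct a spherical design whose points have small $\ell_1$ norm in a dictionary of only $2b^h$ atoms. We then hide $k$ copies of it by a random rotation.

**Lemma 5.** *There are a matrix $D_0\in\mathbb R^{b\times2b^h}$, with unit columns and $\|D_0\|_2^2=2b^{h-1}$, and a random vector $x$ such that:*

*(i) $\omega=D_0x$ is a unit vector, and every polynomial of degree at most $2h+1$ has the same mean at $\omega$ as on the unit sphere;*

*(ii) $\mathbb E\|x\|_1^2\le Ch(h+\ln b)^2$.*

*Proof.* Index the coordinates by $\xi\in\mathbb F_b$. For $\theta\in\mathbb F_2\times\mathbb F_b^h$, define the dual BCH codeword

$$c(\theta)_\xi=(-1)^{\theta_0+\operatorname{Tr}\left(\sum_{j=1}^h\theta_j\xi^{2j-1}\right)} .$$

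The entrywise product of $c(\theta)$ and $c(\theta')$ is $c(\theta+\theta')$.

For uniform $\theta$, the entries are $(2h+1)$-wise independent uniform signs. Indeed, the product of the entries over a set $\mathcal T$ has mean zero unless $\sum_{\xi\in\mathcal T}\xi^j=0$ for $j=0,1,3,\dots,2h-1$. By squaring, these equations then hold for all $0\le j\le2h$. The Vandermonde determinant excludes this when $1\le|\mathcal T|\le2h+1$.

Let $D_0$ have columns $c(\theta)/\sqrt b$. Pairwise independence gives $D_0D_0^T=2b^{h-1}\mathrm{Id}$.

Let $\psi$ be the right-continuous quantile function of the Gauss–Hermite rule with $h+1$ nodes. It has $h$ jumps and satisfies $|\psi|\le2\sqrt h$. The rule matches the moments of $N(0,1)$ up to degree $2h+1$. Draw independent uniform $\theta^{(1)},\theta^{(2)},\dots$ and set

$$U_\xi=\sum_{j\ge1}2^{-j}\,\frac{1-c(\theta^{(j)})_\xi}2,\qquad w_\xi=\psi(U_\xi).$$

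The $U_\xi$ are $(2h+1)$-wise independent and uniform on $[0,1]$. So $w$ matches the moments of $N(0,\mathrm{Id}_b)$ up to degree $2h+1$.

Let $J$ be the least $j$ such that truncating every $U_\xi$ to $j$ binary digits leaves $w$ unchanged. Then $\mathbb P(J>j)\le bh2^{-j}$, and so $(\mathbb EJ^{2h})^{1/(2h)}\le C(h+\ln b)$.

On $j$-digit numbers, $\psi$ is a constant plus a combination of threshold indicators, with total weight at most $4\sqrt h$. Each threshold set is a disjoint union of at most $j$ subcubes, and the indicator of a subcube has Fourier $\ell_1$ norm one. As a function of $j$ signs, $\psi$ therefore has Fourier $\ell_1$ norm at most $2\sqrt h\,(2j+1)$. Since products of codewords are codewords,

$$w=D_0x',\qquad\|x'\|_1\le2\sqrt{bh}\,(2J+1).$$

Now reweight the probability measure by $|w|^{2h}/\mathbb E|w|^{2h}$, and let $x=\pm x'/|w|$ with an independent uniform sign. A homogeneous polynomial $p$ of degree $2h$ has mean $\mathbb Ep(w)/\mathbb E|w|^{2h}$ at $\omega$, which is its spherical mean. Lower even degrees follow on multiplying by powers of $|\omega|^2$, and odd degrees follow by symmetry. This proves (i).

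By Hölder's inequality, the reweighted mean of $\|x\|_1^2$ is

$$\frac{\mathbb E\,|w|^{2h-2}\|x'\|_1^2}{\mathbb E|w|^{2h}}\le\frac{(\mathbb E\|x'\|_1^{2h})^{1/h}}{(\mathbb E|w|^{2h})^{1/h}} .$$

The last denominator is at least $\mathbb E|w|^2=b$, which proves (ii). ∎

Let $R\ge0$ be independent of $\omega$, with $R^2\sim\chi^2_b$. Let $\mathsf G_m$ denote the standard Gaussian measure on $\mathbb R^m$. Let $\varphi$ be the density, relative to $\mathsf G_b$, of $(R\omega+z)/\sqrt2$, where $z\sim\mathsf G_b$ is independent. We also regard $\varphi$ as a function of the first $b$ coordinates of $\mathbb R^m$.

**Lemma 6.** *Let $u$ be as in Theorem 3, let $u^6\le m\le M$, and let $f:\mathbb R^m\to[-1,1]$. For $O$ uniform on $SO(m)$, put*

$$\Delta=\int f(r)\big(\varphi(O^Tr)-1\big)\,d\mathsf G_m(r).$$

*Then $\mathbb E\Delta=0$ and $\|\Delta\|_{L^u}\le u^{17h}m^{-h-1}$.*

*Proof.* Inner products and norms of functions on $\mathbb R^m$ are taken in $L^2(\mathsf G_m)$. Let $\varphi_n$ be the component of $\varphi$ of Hermite degree $n$. Mehler's formula and Jensen's inequality give

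$$\|\varphi_n\|^2\le2^{-n}\,\mathbb E\sum_{\alpha\in\mathbb N^b,\,|\alpha|=n}H_\alpha(R\omega)^2=2^{-n}\binom{b+n-1}n\le\Big(\frac b2\Big)^n.\tag{12}$$

The equality holds because the sum is a radial function and $R$ has the law of a Gaussian norm. The middle expression is summable in $n$. Hence $\Delta=\sum_{n\ge1}\Delta_n$, uniformly in $O$, where $\Delta_n=\langle f,\varphi_n\circ O^T\rangle$.

*Vanishing components.* Under $SO(m)$, the Hermite space of degree $n$ splits into irreducible subspaces $\mathcal H_{n,j}$, with $j\le n$ and $j\equiv n\pmod2$. The elements of $\mathcal H_{n,j}$ are the products of a fixed polynomial in $|r|^2$ with the homogeneous harmonic polynomials of degree $j$. For $p\in\mathcal H_{n,j}$,

$$\langle\varphi,p\rangle=2^{-n/2}\,\mathbb E\,p(R\omega,r'),\qquad r'\sim\mathsf G_{m-b}\text{ independent}.$$

Given $R$ and $r'$, the quantity $p(R\omega,r')$ is a polynomial of degree at most $j$ in the unit vector $\omega$. If $j\le2h+1$, Lemma 5 lets us replace $\omega$ by a uniform unit vector. This makes $(R\omega,r')$ standard Gaussian, so $\langle\varphi,p\rangle=0$ when $n\ge1$.

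Hence $\Delta_n=\sum_{j\ge2h+2}\Delta_{n,j}$, where $\Delta_{n,j}$ is a matrix coefficient of the nontrivial representation $\mathcal H_{n,j}$. In particular, $\mathbb E\Delta=0$.

*Degrees $n\le4h+3$.* Multilinear monomials are harmonic, so $\dim\mathcal H_{n,j}\ge\binom mj\ge(m/u)^{2h+2}$. Schur orthogonality and (12) give

$$\|\Delta_{n,j}\|_{L^2}\le u^{n/2}(u/m)^{h+1}.$$

With the metric $\frac12\operatorname{tr}(X^TX')$, the group $SO(m)$ has Ricci curvature $(m-2)/2$. By the Bakry–Émery and Gross theorems [27], its heat semigroup at time $\ln(u-1)/(m-2)$ is a contraction from $L^2$ to $L^u$. The function $\Delta_{n,j}$ is a Laplace eigenfunction with eigenvalue $-j(j+m-2)$, and $j\le m-2$. Therefore

$$\|\Delta_{n,j}\|_{L^u}\le u^{2j}\|\Delta_{n,j}\|_{L^2}\le u^{11h+9}m^{-h-1}.$$

There are at most $u^2$ such pairs $(n,j)$. Together they contribute at most $u^{11h+11}m^{-h-1}$.

*Degrees $4h+4\le n\le u$.* Let $O'$ be an independent copy of $O$, and let $\Theta$ be the upper left $b\times b$ block of $O^TO'$. Identifying $\varphi_n$ with a symmetric tensor on $\mathbb R^b$, we have

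$$|\langle\varphi_n\circ O^T,\varphi_n\circ O'^T\rangle|=|\langle\varphi_n,\Theta^{\otimes n}\varphi_n\rangle|\le\|\varphi_n\|^2\|\Theta\|_F^n .$$

Cauchy–Schwarz in the $u$-th tensor power of $L^2(\mathsf G_m)$ then gives

$$\mathbb E\Delta_n^u=\big\langle f^{\otimes u},\mathbb E(\varphi_n\circ O^T)^{\otimes u}\big\rangle\le\|\varphi_n\|^u\big(\mathbb E\|\Theta\|_F^{nu}\big)^{1/2}.$$

Each entry of $\Theta$ is distributed as a coordinate of a uniform unit vector, so $\mathbb E\|\Theta\|_F^{nu}\le(b^2nu/m)^{nu/2}$. With (12), this yields $\|\Delta_n\|_{L^u}\le2^{-n/2}(u^6/m)^{n/4}$. These degrees contribute at most $(u^6/m)^{h+1}$.

*Degrees $n>u$.* By (12),

$$\sum_{n>u}\|\varphi_n\|^2\le\Big(\frac23\Big)^u\sum_n\Big(\frac34\Big)^n\binom{b+n-1}n=\Big(\frac23\Big)^u4^b\le M^{-2h-2}.$$

These degrees contribute at most $m^{-h-1}$.

Since $h\ge2$, each of the three contributions is at most $u^{17h-1}m^{-h-1}$. ∎

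**Proof of Theorem 3.** *Step 1: the signals.* The assumptions give $k\ge M/u\ge u^6$ and $k\le M-kb\le2k$. Let $y_0\in\mathbb R^M$ consist of $k$ independent copies of $R\omega$, followed by $M-kb$ independent standard Gaussian coordinates. The Gaussian coordinates leave a large space in which to hide even the last block. For $O\in SO(M)$, let $\pi_O$ be the law of $Oy_0$.

Take $D=O\operatorname{diag}(D_0,\dots,D_0,\mathrm{Id})$, padded with zeros to $K$ columns. Then $\|D\|_2^2=2b^{h-1}\le K/k$. By Lemma 5(ii) and $\mathbb ER^2=b$, we have $\pi_O\in\Pi(K,k,a)$ if $C_0$ is large enough.

*Step 2: one average reveals little.* Let $O$ be uniform, and let $O_1,\dots,O_k$ be its first $k$ blocks of $b$ columns. Let $P_j$ have density $\prod_{i\le j}\varphi(O_i^Tr)$ relative to $\mathsf G_M$. Then $P_0=\mathsf G_M$, and $P_k$ is the law of $s/\sqrt2$ under $\pi_O$.

Fix $f$ with $|f|\le1$ and condition on $O_1,\dots,O_{j-1}$. The block $O_j$ is a uniform frame in their orthogonal complement, whose dimension is at least $k$. Integrating out the first $j-1$ blocks turns $f$ into a function on that complement, bounded by one and not depending on $O_j$. Thus $P_jf-P_{j-1}f$ has the form of $\Delta$ in Lemma 6.

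These increments are therefore martingale differences, with $L^u$ norm at most $u^{17h}k^{-h-1}$. Martingale differences $\xi_j$ satisfy $\|\sum_j\xi_j\|_{L^u}^2\le(u-1)\sum_j\|\xi_j\|_{L^u}^2$ [28]. Hence

$$\|P_kf-P_0f\|_{L^u}\le\sqrt{uk}\;u^{17h}k^{-h-1}\le u^{18h+1}M^{-h-1/2}\le\tau/u .$$

By Markov's inequality, $|P_kf-P_0f|>\tau$ has probability at most $u^{-u}$.

*Step 3: the risk.* Let the oracle answer with the mean under $N(0,2\,\mathrm{Id})$ whenever that answer is admissible, and with the true mean otherwise. Fix the internal randomness of the scheme. If it receives only the Gaussian answers, its queries and its output $\Phi$ do not depend on $O$. By Step 2, this happens with probability at least $1-(e/u)^u\ge0.99$.

Now $|y_0|^2\sim\chi_M^2$. So, when $O$ is averaged out, $y=Oy_0$ is exactly standard Gaussian, and $y$ given $s$ has law $N(s/2,\mathrm{Id}/2)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Hence

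$$\mathbb P\big(|\Phi(s)-y|^2\ge0.45M\big)\ge\mathbb P\big(\chi_M^2\ge0.9M\big)\ge1-200/M\ge0.99 .$$

With probability at least $0.98$, the scheme outputs $\Phi$ and this error occurs. Its risk, averaged over $O$ and its own randomness, is thus at least $0.98\cdot0.225M>M/5$. Some $O$ attains this bound. ∎

### D. Proof of Corollary 2

In the definition of $\Xi$ we always have $k\ge M^{1-\zeta}$, and so $ka\ge1$. Also, the parameters of Theorem 3 satisfy $K\ge M$ and $k\le M/b$. Whenever that theorem applies with $3b^h\le\kappa$, it therefore gives

$$\Xi\ge\frac M{5ka}\ge\frac{\sqrt b}{5C_0\sqrt h\,(h+\ln b)}.\tag{13}$$

(a) Since $\beta>h-\frac12+\frac\zeta2$, Theorem 2 applies for large $M$ and gives the upper bound.

For the lower bound, let $b$ be the largest power of two with $3b^h\le\kappa$, and let $u$ be an even integer in $[9M^{\zeta/h},10M^{\zeta/h}]$. Since $\zeta<1/38$ and $\beta<h+\frac12-19\zeta$, Theorem 3 applies for large $M$. Now use (13) and $b\ge\frac12(\kappa/3)^{1/h}$.

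(b) For the first claim, use Theorem 2 with $h=\lceil2\ln M/\ln\ln M\rceil$. Then $\lambda_h\le(\ln M)^{3/4}$ for large $M$.

For the second claim, let $b$ be a power of two in $[(\ln M)^{2c+4},2(\ln M)^{2c+4}]$, and let $h$ be the largest integer with $3b^h\le\kappa$. Then $h$ is of order $\ln M/\ln\ln M$. Take an even $u\in[M^{1/40},M^{1/38}]$. If $\tau\ge M^{-h/2}$, Theorem 3 applies, and (13) gives $\Xi\ge(\ln M)^{c+1/2}/C>(\ln M)^c$. ∎
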